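\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\rank}{rank}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of contraction for conjugate gradient and Lanczos
       posteriors in Gaussian process regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
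\maketitle

\begin{abstract}
Conjugate gradient and Lanczos iterations are standard devices for approximating
a Gaussian process posterior when the kernel matrix is too large to invert.
Stankewitz and Szab\'o showed that, after sufficiently many iterations, the
resulting approximate posteriors contract as fast as the exact one.
Their proof combines Kullback-Leibler bounds, the convergence theory of Lanczos
eigenpairs and relative perturbation theory for covariance operators.

We prove their theorem without these tools.
The second moment of the approximate posterior is expressed through one
orthogonal projection, which is controlled by two explicit polynomials.
The required eigenvalue gaps follow from the min-max principle and a general
tail inequality for independent sums.
The same argument gives contraction in the stronger $L^2$-norm and removes a
logarithmic factor from the number of iterations.
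\end{abstract}

\section{Introduction}\label{sec_intro}

In Gaussian process (GP) regression, the data are pairs $(X_i,Y_i)$ with
\begin{align}\label{eq_model}
  Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,
\end{align}
where the $X_i\in\R^d$ are i.i.d.\ with law $G$, the noise
$\xi\sim N(0,\sigma^2I_n)$ is independent of $X=(X_i)_{i\le n}$, and $f$ carries
a centered GP prior with kernel $k$.
Write $K:=(k(X_i,X_j))_{i,j\le n}$, $K_\sigma:=K+\sigma^2I_n$ and
$k(X,x):=(k(X_i,x))_{i\le n}$.
The posterior is Gaussian with mean and covariance
\begin{align}\label{eq_posterior}
  x\mapsto k(X,x)^\top CY,\qquad
  (x,x')\mapsto k(x,x')-k(X,x)^\top C\,k(X,x'),
\end{align}
where $C=K_\sigma^{-1}$.
Computing this inverse takes of order $n^3$ operations.
The computation aware GPs of \cite{Wenger} replace it by a low rank matrix
assembled from matrix vector products, for instance along the directions of the
conjugate gradient (CG) or the Lanczos iteration.

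Contraction rates for the exact posterior go back to \cite{VZ}.
They have been extended to several approximations, see \cite{NSZ22} for
variational and \cite{KSS} for banded posteriors, while \cite{BK,HR} study CG as
a point estimator.
For the full CG and Lanczos posteriors, the contraction theorem is due to
Stankewitz and Szab\'o \cite{SS}, and we know of no proof other than theirs.
It starts from an exponential contraction bound for the exact posterior, which is
transferred by the Kullback-Leibler argument of \cite{RS}.
To bound the divergence, the Lanczos posterior is compared with one built from
exact eigenvectors.
This requires matching the leading Lanczos eigenpairs to those of $K$ one at a
time, using the Chebyshev bounds of \cite{Saad} and the relative perturbation
theory of \cite{JW}.

In this work, we bound the second moment of the approximate posterior directly
and then apply Markov's inequality, so that none of these steps is needed.
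The algorithm enters the second moment only through the projection onto a Krylov
space.
It therefore suffices to exhibit \emph{some} vector of this space near each
leading eigenvector of $K$, and a damped Lagrange polynomial provides one.
Lanczos eigenpairs are never analyzed.
Apart from textbook facts, the only result we quote is the Fuk-Nagaev inequality
of \cite{EL} for sums of independent random vectors, which is also an ingredient
of \cite{SS}.

The individual devices have precedents.
Risk bounds through the effective dimension are standard in kernel ridge
regression \cite{CD}, and ridge regression techniques were applied to variational
posteriors in \cite{NSZ23}.
Polynomials that vanish at outlying eigenvalues are classical \cite{Saad,AL}.
Our use of them is closest to \cite{MMM}, where single vector Krylov spaces are
shown to yield good low rank approximations.
The factorial bound on products of gaps and the treatment of the starting vector
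follow \cite{SS}.
Separating eigenvalues by weighting the perturbation with a resolvent is an idea
from \cite{MR,Wahl}, see in particular Lemma~2 of \cite{Wahl}.
It was recently applied to kernel matrices in \cite{SW}, under a pointwise bound
on the eigenfunctions that is not available here.
We prove all that we use of these ideas.

Section~\ref{sec_krylov} describes the approximate posteriors and
Section~\ref{sec_contraction} the frequentist setting.
The theorem of \cite{SS} and the risk bound that implies it are stated in
Section~\ref{sec_main}, followed by two examples in Section~\ref{sec_examples}.
Section~\ref{sec_technical} splits the argument into three propositions.
Appendix~\ref{app_main} deduces the main results from them,
Appendix~\ref{app_aux} proves them, and Appendix~\ref{app_examples} treats the
examples.

\medskip\noindent\textbf{Notation.}
We write $a\lesssim b$ if $a/b$ is bounded by a constant that does not depend on
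$n$ or on any running index, and we take $n$ sufficiently large throughout.
The Euclidean norm is $|\cdot|$, the $L^q(G)$-norm is $\|\cdot\|_q$, and
$\|\cdot\|_{\op}$, $\|\cdot\|_{\HS}$ are the operator and Hilbert-Schmidt norms.
Self-adjoint operators are ordered as quadratic forms, and scalars stand for
multiples of the identity.
We set $a\wedge b:=\min(a,b)$ and $\mathbf f:=(f(X_i))_{i\le n}$.

\section{Approximate posteriors from Krylov spaces}\label{sec_krylov}

Given linearly independent actions $s_1,s_2,\ldots\in\R^n$, the algorithm of
\cite{Wenger} starts from $C_0:=0$ and iterates
\begin{align}\label{eq_algorithm}
  d_j:=(I-C_{j-1}K_\sigma)s_j,\qquad
  C_j:=C_{j-1}+\frac{d_jd_j^\top}{s_j^\top K_\sigma d_j}.
\end{align}
After $\tilde m$ steps it returns the GP $\Psi_{\tilde m}$ given by
\eqref{eq_posterior} with $C=C_{\tilde m}$.
Consider the Krylov space
\[
  \mathcal K_{\tilde m}(v):=\vspan\{v,Kv,\dots,K^{\tilde m-1}v\}.
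\]
The actions of the \emph{Lanczos posterior} (LGP) are the eigenvectors of the
compression of $K$ to $\mathcal K_{\tilde m}(v)$.
Here $v=Y$ or $v=Z$, where $Z\sim N(0,I_n)$ is independent of the data.
The actions of the \emph{conjugate gradient posterior} (CGGP) are the first
$\tilde m$ search directions of CG for $K_\sigma w=Y$ started at zero, and we
then set $v=Y$.
In all cases the actions form a basis of $\mathcal K_{\tilde m}(v)$, and we use
nothing else about them.
Should this space have dimension below $\tilde m$, the iteration ends once a
basis is reached, and our proofs apply unchanged.

Put $P_j:=K_\sigma^{1/2}C_jK_\sigma^{1/2}$ and $w_j:=K_\sigma^{1/2}s_j$.
Then \eqref{eq_algorithm} reads
\[
  P_j=P_{j-1}+\frac{(I-P_{j-1})w_jw_j^\top(I-P_{j-1})}{w_j^\top(I-P_{j-1})w_j}.
\]
This is the Gram-Schmidt recursion for the orthogonal projection onto
$\vspan\{w_1,\dots,w_j\}$, compare Lemma~S1 of \cite{Wenger}.
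Hence
\begin{align}\label{eq_Q}
  C_{\tilde m}=K_\sigma^{-1/2}(I-Q)K_\sigma^{-1/2},
\end{align}
where $Q$ is the orthogonal projection with
$\ker Q=K_\sigma^{1/2}\mathcal K_{\tilde m}(v)$.

\section{Approximate posterior contraction}\label{sec_contraction}

From now on, $\sigma>0$ is fixed and the data follow \eqref{eq_model} with a
fixed $f=f_0\in L^2(G)$.
Let $d_{\mathrm H}(f,g)$ be the Hellinger distance between the laws of
$(X_1,Y_1)$ under $f$ and $g$, so that
\begin{align}\label{eq_hellinger}
  d_{\mathrm H}(f,g)^2=2\int\big(1-e^{-(f-g)^2/(8\sigma^2)}\big)\,dG
  \le\frac{\|f-g\|_2^2}{4\sigma^2}.
\end{align}
We say that $\Psi_{\tilde m}$ \emph{contracts with rate} $\varepsilon_n$ if
$\Psi_{\tilde m}\{d_{\mathrm H}(\cdot,f_0)\ge M_n\varepsilon_n\}\to0$ in
probability for every sequence $M_n\to\infty$.

As in \cite{SS}, we work with the expansion
$k(x,x')=\sum_{j\ge1}\lambda_j\phi_j(x)\phi_j(x')$, where the $\phi_j$ are
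orthonormal in $L^2(G)$ and $\lambda_1\ge\lambda_2\ge\dots>0$ are summable.
The prior is the law of $F=\sum_j\sqrt{\lambda_j}\,\eta_j\phi_j$ with i.i.d.\
standard normal $\eta_j$.
Its reproducing kernel Hilbert space $\HH$ has the orthonormal basis
$e_j:=\sqrt{\lambda_j}\phi_j$.
The rate of the exact posterior is described by the following condition from
\cite{VZ}.
\begin{itemize}
\item[(A1)] \textbf{(CFun):} The function $f_0$ lies in the $L^2(G)$-closure of
  $\HH$ and, for a constant $C_\varphi$,
  \[
    \inf_{h\in\HH:\,\|h-f_0\|_2\le\varepsilon_n}\|h\|_\HH^2
    -\log\PP\{\|F\|_2<\varepsilon_n\}\le C_\varphi n\varepsilon_n^2 .
  \]
\end{itemize}

Let $S:\HH\to\R^n$, $Sh:=\mathbf h$, be the sampling operator.
Its adjoint is $S^*w=k(X,\cdot)^\top w$, and $K=SS^*$.
Define
\[
  \widehat\Sigma:=n^{-1}S^*S,\qquad
  \Sigma:=\E\widehat\Sigma=\sum_{j\ge1}\lambda_j\,e_j\otimes e_j,
\]
so that $\langle h,\Sigma h\rangle_\HH=\|h\|_2^2$.
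We denote the eigenvalues of $K$ by $\mu_1\ge\dots\ge\mu_n\ge0$ and corresponding
orthonormal eigenvectors by $u_1,\dots,u_n$.
The numbers $\widehat\lambda_j:=\mu_j/n$ are the leading eigenvalues of
$\widehat\Sigma$.
The population and empirical \emph{effective dimensions} are
\[
  N_n:=\sum_{j\ge1}(1\wedge n\lambda_j),\qquad
  \widehat N_n:=\sum_{j=1}^n(1\wedge\mu_j).
\]

\section{Main results}\label{sec_main}

The remaining assumptions of \cite{SS} concern the eigenvalues and eigenfunctions
of the kernel.
\begin{itemize}
\item[(A2)] \textbf{(SPE):} $\lambda_1>\lambda_2>\dots>0$.
\item[(A3)] \textbf{(EVD):} (i) $\lambda_j=\lambda(j)$ for a convex function
  $\lambda:[0,\infty)\to[0,\infty)$ with $\lambda(j)\to0$.
  For some $C,c>0$ and all $j\in\mathbb N$,
  (ii) $\lambda(Cj)\le\lambda(j)/2$ and (iii) $\lambda_j\ge e^{-cj}$.
\item[(A4)] \textbf{(KLMom):} $\sup_j\|\phi_j\|_p<\infty$ for some $p>4$.
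\end{itemize}

\begin{theorem}[Contraction of LGP and CGGP, Theorem 4.2 of \cite{SS}]
\label{thm_contraction}
Assume {\normalfont (SPE), (EVD), (KLMom)}, and let $f_0\in L^\infty(G)$ satisfy
{\normalfont (CFun)} with $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$.
Let $m_n$ be integers with
\begin{align}\label{eq_eigencondition}
  \sum_{j>m_n}\lambda_j\lesssim\varepsilon_n^2,\qquad
  \E\widehat\lambda_{m_n+1}\lesssim n^{-1}
\end{align}
and, for a sufficiently large constant $C'$,
\[
  C'\log n\le m_n
  =o\Big(\frac{\sqrt n}{\log n}\wedge n^{(p/4-1)/2}(\log n)^{p/8-1}\Big).
\]
Then LGP, with either starting vector, and CGGP based on $m_n\log n$ actions
contract with rate $\varepsilon_n$.
\end{theorem}

We derive this from a risk bound in which the kernel may also vary with $n$.
It uses the following three properties of the spectrum, stated for integers
$m=m_n$.
\begin{itemize}
\item[(A5)] \textbf{(Spec):}
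  (i) $\lambda_j-\lambda_{j+1}\gtrsim\lambda_j/m$ for all $j\le m$;\quad
  (ii) $\lambda_{m+1}\lesssim1/n$;\quad
  (iii) $N_n=o(\sqrt n)$.
\end{itemize}

\begin{theorem}[Risk bound]\label{thm_risk}
Assume {\normalfont (Spec)} and, uniformly in $n$, {\normalfont (KLMom)}.
Let
\begin{align}\label{eq_range}
  \log n\lesssim m=o(\sqrt n/\log n),\qquad m\lesssim n^{p/4-1}.
\end{align}
Then, for any $\tilde m=\tilde m_n\ge2m$ and any deterministic $h=h_n\in\HH$,
both LGP, with either starting vector, and CGGP satisfy
\[
  n\int\|f-f_0\|_2^2\,\Psi_{\tilde m}(df)=O_\PP(\rho_n),\qquad
  \rho_n:=1+N_n+\|h\|_\HH^2+n\|f_0-h\|_2^2 .
\]
\end{theorem}

\noindent Both theorems are proved in Appendix~\ref{app_main}.

\begin{remark}[What the proof gives in addition]
The conclusion of Theorem~\ref{thm_contraction} holds with $\|\cdot\|_2$ in place
of $d_{\mathrm H}$ and for every number of actions $\tilde m\ge2m_n$.
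This agrees with the simulations in \cite{SS}, where a factor two was found to be
enough.
We do not use the boundedness of $f_0$, (EVD)(iii) or the first condition in
\eqref{eq_eigencondition}, and any $C'>0$ will do.
\end{remark}

\section{Examples}\label{sec_examples}

Theorem~\ref{thm_risk} also covers the two rescaled series priors analyzed in
\cite{SS}, whose eigenvalues depend on $n$.
Let $(\phi_j)$ be an orthonormal basis of $L^2(G)$ and consider
\begin{align}
  \lambda_j&=n^{2(\alpha-\beta)/(2\beta+d)}\,j^{-1-2\alpha/d},
    &&\alpha\ge\beta-d/2,\label{eq_poly}\\
  \lambda_j&=\exp(-\tau j^{1/d}),
    &&\tau=n^{-1/(2\beta+d)}\log n.\label{eq_exp}
\end{align}

\begin{corollary}[Polynomial and exponential decay]\label{cor_examples}
Let $\beta>d/2$ and $\sum_jj^{2\beta/d}\langle f_0,\phi_j\rangle^2<\infty$, and
assume {\normalfont (KLMom)} with $p\ge4+4d/(2\beta+d)$.
For both \eqref{eq_poly} and \eqref{eq_exp}, LGP and CGGP with
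$\tilde m\ge2\lceil n^{d/(2\beta+d)}\rceil$ actions contract with rate
$n^{-\beta/(2\beta+d)}$, in $d_{\mathrm H}$ and in $\|\cdot\|_2$.
\end{corollary}

\noindent The verification is in Appendix~\ref{app_examples}.
For exponential decay, the rate in \cite{SS} has an extra factor $\sqrt{\log n}$,
which does not arise here.

\section{Technical analysis}\label{sec_technical}

\subsection{A decomposition of the risk}

Set $A:=S^*S+\sigma^2$ and $y:=K_\sigma^{-1/2}Y$.
After multiplication by $A^{1/2}$, the mean and covariance of $\Psi_{\tilde m}$
become simple expressions in $Q$.
This leads to the following deterministic bound.

\begin{proposition}[Risk decomposition]\label{prp_risk}
Suppose that
\begin{align}\label{eq_norms}
  n\Sigma+\sigma^2\le2A .
\end{align}
Then, for every $h\in\HH$ and with $\rho_n$ as in Theorem~\ref{thm_risk},
\begin{align}\label{eq_decomposition}
  n\int\|f-f_0\|_2^2\,\Psi_{\tilde m}(df)
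  \lesssim\rho_n+|K^{1/2}K_\sigma^{-1/2}(Y-\mathbf h)|^2
  +\|K^{1/2}Q\|_{\HS}^2+|K^{1/2}Qy|^2 .
\end{align}
\end{proposition}

\noindent The first two terms bound the risk of the exact posterior, for which
$Q=0$.
The last two are the errors in the covariance and in the mean caused by stopping
early.

\subsection{Separation of the empirical eigenvalues}

A Krylov space meets each eigenspace of $K$ in at most one direction, so we need
the large eigenvalues to be separated.
One estimate yields both this separation and \eqref{eq_norms}: we show that
$\pm(\widehat\Sigma-\Sigma)\le|\Sigma-t|/2$, where $t$ is either the midpoint of
a spectral gap or $-\sigma^2/n$.

\begin{proposition}[Spectral separation]\label{prp_spectrum}
Under the assumptions of Theorem~\ref{thm_risk}, there are constants $c>0$ and
$L\ge1$ such that, with probability tending to one, \eqref{eq_norms} holds and
\begin{align}\label{eq_separation}
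  J:=\#\{j:\mu_j>L\}\le m,\qquad
  \mu_j-\mu_{j+1}\ge\frac cm\,\mu_j\quad\text{for all }j\le J.
\end{align}
\end{proposition}

\subsection{Two polynomials}

The last step is again deterministic.
A first polynomial shows that $Q$ almost annihilates each $u_j$ whose eigenvalue
exceeds a constant.
A second one handles the dependence between $Q$ and the noise when $v=Y$.

\begin{proposition}[Krylov bounds]\label{prp_krylov}
Let $\log n\lesssim m<n$ and $\tilde m\ge2m$.
Suppose that \eqref{eq_separation} holds and
\begin{align}\label{eq_start}
  |v|\le n,\qquad|\langle v,u_j\rangle|\ge1/n\quad\text{for all }j\le m.
\end{align}
Define
\[
  q(x):=-\frac{x}{\sigma^2}\prod_{j\le J}\frac{\mu_j-x}{\mu_j+\sigma^2}.
\]
Then both $D=K^{1/2}Q$ and $D=q(K)$ satisfy
\begin{align}\label{eq_D}
  \|D\|_{\op}\lesssim1,\qquad\|D\|_{\HS}^2\lesssim1+\widehat N_n .
\end{align}
Moreover, if $v=Y$, then $Qy=Q\,q(K)y$.
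\end{proposition}

\noindent The three propositions are proved in Appendix~\ref{app_aux}.

\appendix

\section{Proofs of main results}\label{app_main}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm_risk}} (Risk bound)]
Given $X$, each $\langle v,u_j\rangle$ is Gaussian with variance $1$ or
$\sigma^2$ and so has a bounded density.
Also $\E|v|^2\lesssim n$.
Thus \eqref{eq_start} fails with probability $O(m/n)$.
By Propositions~\ref{prp_risk}--\ref{prp_krylov}, the bounds
\eqref{eq_decomposition} and \eqref{eq_D} hold with probability tending to one.
It remains to show that the last three terms of \eqref{eq_decomposition} are
$O_\PP(\rho_n)$.

Let $P$ be the orthogonal projection of $\HH$ onto $\vspan\{e_j:n\lambda_j>1\}$.
Weyl's inequality for $K=SPS^*+S(I-P)S^*$ gives
$\widehat N_n\le\rank P+\tr(S(I-P)S^*)$.
Since $\E|Se_j|^2=n\lambda_j$, we obtain $\E\widehat N_n\le N_n$.
Therefore $\|K^{1/2}Q\|_{\HS}^2=O_\PP(\rho_n)$ by \eqref{eq_D}, and
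\[
  \E|K^{1/2}K_\sigma^{-1/2}(Y-\mathbf h)|^2
  \le n\|f_0-h\|_2^2+\sigma^2\,\E\sum_j\frac{\mu_j}{\mu_j+\sigma^2}
  \lesssim\rho_n .
\]

For the last term, take $D:=K^{1/2}Q$ if $v=Z$ and $D:=q(K)$ if $v=Y$.
In both cases $|K^{1/2}Qy|\lesssim|Dy|$ with probability tending to one, by
Proposition~\ref{prp_krylov}.
In both cases $D$ is a function of $(X,Z)$, so that
\begin{align}\label{eq_conditional}
  \E\big[|Dy|^2\,\big|\,X,Z\big]
  =|DK_\sigma^{-1/2}\mathbf f_0|^2+\sigma^2\|DK_\sigma^{-1/2}\|_{\HS}^2
  \le\|D\|_{\op}^2\,|K_\sigma^{-1/2}\mathbf f_0|^2+\|D\|_{\HS}^2 .
\end{align}
As $\|K_\sigma^{-1/2}S\|_{\op}\le1$, we have
$|K_\sigma^{-1/2}\mathbf f_0|\le\|h\|_\HH+|\mathbf f_0-\mathbf h|/\sigma
=O_\PP(\sqrt{\rho_n})$.
With \eqref{eq_D}, the right-hand side of \eqref{eq_conditional} is
$O_\PP(\rho_n)$.
The conditional Markov inequality gives $|Dy|^2=O_\PP(\rho_n)$.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm_contraction}}
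              (Contraction of LGP and CGGP)]
The sequence $m=m_n$ satisfies \eqref{eq_range} because $p>4$, and
$\lfloor m\log n\rfloor\ge2m$.
By Theorem~\ref{thm_risk}, \eqref{eq_hellinger} and Markov's inequality under
$\Psi_{\tilde m}$, it suffices to find $h$ with $\rho_n\lesssim n\varepsilon_n^2$
and to verify (Spec).

\textbf{Step 1: The rate.}
Both terms on the left of (CFun) are nonnegative.
The first provides $h$ with $\|h-f_0\|_2\le\varepsilon_n$ and
$\|h\|_\HH^2\lesssim n\varepsilon_n^2$.
The second gives
\[
  e^{-C_\varphi n\varepsilon_n^2}\le\PP\{\|F\|_2<\varepsilon_n\}
  \le e^{n\varepsilon_n^2/2}\,\E e^{-n\|F\|_2^2/2}
  =e^{n\varepsilon_n^2/2}\prod_j(1+n\lambda_j)^{-1/2}.
\]
Hence $N_n\lesssim\sum_j\log(1+n\lambda_j)\lesssim n\varepsilon_n^2$, and
$\rho_n\lesssim n\varepsilon_n^2$.

\textbf{Step 2: Assumption (Spec).}
A convex function with $\lambda(j)\to0$ is nonincreasing, so we may enlarge $C$
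in (EVD)(ii) to an integer.
Convexity gives
$\lambda_j/2\le\lambda_j-\lambda_{Cj}\le Cj(\lambda_j-\lambda_{j+1})$, which
implies (i).

The Gram matrix $\Gamma:=(n^{-1}\sum_i\phi_j(X_i)\phi_l(X_i))_{j,l\le m+1}$
satisfies $\E\|\Gamma-I\|_{\HS}^2\lesssim m^2/n\to0$.
So $\Gamma\ge1/2$ with probability at least $1/2$.
On this event
$\langle g,\widehat\Sigma g\rangle_\HH\ge\|g\|_2^2/2\ge\lambda_{m+1}\|g\|_\HH^2/2$
for all $g\in\vspan\{e_1,\dots,e_{m+1}\}$, whence
$\widehat\lambda_{m+1}\ge\lambda_{m+1}/2$.
Thus $\lambda_{m+1}\le4\E\widehat\lambda_{m+1}\le b/n$ for a constant $b$, which
is (ii).

Applying the last bound with sample size $\lceil b/t\rceil$ shows that
$\#\{j:\lambda_j>t\}\le m_{\lceil b/t\rceil}=o(t^{-1/2})$ as $t\downarrow0$.
Hence $N_n=n\int_0^{1/n}\#\{j:\lambda_j>t\}\,dt=o(\sqrt n)$, which is (iii).
\end{proof}

\section{Auxiliary results}\label{app_aux}

\begin{proof}[\normalfont\textbf{Proof of Proposition~\ref{prp_risk}}
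              (Risk decomposition)]
By \eqref{eq_posterior}, $\Psi_{\tilde m}$ has mean $\bar f:=S^*C_{\tilde m}Y$,
and its variance at $x$ is $\langle k(x,\cdot),Vk(x,\cdot)\rangle_\HH$ with
$V:=I-S^*C_{\tilde m}S$.
Therefore
\[
  \int\|f-f_0\|_2^2\,\Psi_{\tilde m}(df)
  =\|\bar f-f_0\|_2^2+\tr(\Sigma V)
  \le2\|h-f_0\|_2^2+2\|\bar f-h\|_2^2+\tr(\Sigma V).
\]
The identity $AS^*=S^*K_\sigma$ implies $A^{\pm1/2}S^*=S^*K_\sigma^{\pm1/2}$.
In particular,
$S^*K_\sigma^{-1/2}\mathbf h=A^{-1/2}S^*Sh=A^{1/2}h-\sigma^2A^{-1/2}h$.
Together with \eqref{eq_Q}, this gives
\begin{align*}
  A^{1/2}(\bar f-h)&=S^*(I-Q)y-A^{1/2}h
    =S^*K_\sigma^{-1/2}(Y-\mathbf h)-\sigma^2A^{-1/2}h-S^*Qy,\\
  A^{1/2}VA^{1/2}&=A-S^*(I-Q)S=\sigma^2+S^*QS .
\end{align*}
By \eqref{eq_norms}, we have $nA^{-1/2}\Sigma A^{-1/2}\le2$ and
$A^{-1}\le2(n\Sigma+\sigma^2)^{-1}$.
Since $\|S^*w\|_\HH=|K^{1/2}w|$ and $A\ge\sigma^2$, the two identities yield
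\begin{align*}
  \sqrt{n/2}\,\|\bar f-h\|_2
    &\le|K^{1/2}K_\sigma^{-1/2}(Y-\mathbf h)|+\sigma\|h\|_\HH+|K^{1/2}Qy|,\\
  n\tr(\Sigma V)
    &\le2\sigma^2\sum_j\frac{n\lambda_j}{n\lambda_j+\sigma^2}+2\tr(S^*QS)
     \lesssim N_n+\|K^{1/2}Q\|_{\HS}^2 .\qedhere
\end{align*}
\end{proof}

The next two proofs use the elementary implication
\begin{align}\label{eq_ratio}
  |x-t|\ge\delta\,(x\wedge t)\quad\Longrightarrow\quad
  \frac{x}{|x-t|}\le1+\frac1\delta,\qquad x,t,\delta>0,
\end{align}
which follows from $x\le|x-t|+(x\wedge t)$.
We also need the following special case of Theorem~3.1 of \cite{EL} (Theorem~4 in
the arXiv version).

\begin{lemma}[Fuk-Nagaev inequality, \cite{EL}]\label{lem_FN}
Let $W_1,\dots,W_n$ be i.i.d.\ centered random elements of a real separable
Banach space with $\E\|W_1\|^s<\infty$ for some $s>2$, and let $\overline W$ be
their average.
Let $\nu:=\sup_\ell\E\,\ell(W_1)^2$, where $\ell$ runs over the linear
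functionals of norm at most one.
Then, for all $x>0$ and a constant $C_s$ depending only on $s$,
\[
  \PP\{\|\overline W\|\ge2\,\E\|\overline W\|+x\}
  \le\exp\Big(-\frac{nx^2}{3\nu}\Big)+\frac{C_s\,\E\|W_1\|^s}{n^{s-1}x^s}.
\]
\end{lemma}

\begin{proof}[\normalfont\textbf{Proof of Proposition~\ref{prp_spectrum}}
              (Spectral separation)]
Choose a constant $b\ge1$ with $n\lambda_{m+1}\le b$, and let
$\mathcal J:=\{j:n\lambda_j\ge4b\}\subset\{1,\dots,m\}$.
Set $t_0:=-\sigma^2/n$ and $t_j:=(\lambda_j+\lambda_{j+1})/2$ for
$j\in\mathcal J$.
None of these points is in the spectrum of $\Sigma$.
We claim that, with probability tending to one,
\begin{align}\label{eq_sandwich}
  \Sigma-\tfrac12|\Sigma-t_j|\le\widehat\Sigma\le\Sigma+\tfrac12|\Sigma-t_j|
  \qquad\text{for all }j\in\mathcal J\cup\{0\}.
\end{align}

\textbf{Step 1: The claim suffices.}
For $j=0$, the lower bound is \eqref{eq_norms}.
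The functions $x\mapsto x\pm|x-t_j|/2$ are increasing.
So the min-max principle for $\widehat\Sigma$, tested on
$\vspan\{e_1,\dots,e_l\}$ and $\{e_1,\dots,e_{l-1}\}^\perp$, turns
\eqref{eq_sandwich} into
\[
  |\widehat\lambda_l-\lambda_l|\le\tfrac12|\lambda_l-t_j|,\qquad l\le n.
\]
With $j=0$, this gives $\mu_l\le(3n\lambda_l+\sigma^2)/2$.
Hence $\mu_l>L:=6b+\sigma^2$ forces $l\in\mathcal J$.
With $j\in\mathcal J$ and $l\in\{j,j+1\}$, it gives
$\widehat\lambda_j\le2\lambda_j$ and
$\widehat\lambda_j-\widehat\lambda_{j+1}\ge(\lambda_j-\lambda_{j+1})/2
\gtrsim\widehat\lambda_j/m$.
This proves \eqref{eq_separation}.

\textbf{Step 2: Weights.}
Fix $j\in\mathcal J\cup\{0\}$; all bounds below are uniform in $j$.
The weights $a_l:=\lambda_l/|\lambda_l-t_j|$ satisfy
\begin{align}\label{eq_weights}
  a_l\lesssim\frac{m}{1+|l-j|}\quad\text{for }l\le m,\qquad
  a_l\lesssim1\wedge n\lambda_l\quad\text{for }l>m.
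\end{align}
For $j=0$, this is clear from $a_l=n\lambda_l/(n\lambda_l+\sigma^2)$.
Let $j\in\mathcal J$.
If $l\le m$, adding up the gaps between $\lambda_l$ and $t_j$ gives
$|\lambda_l-t_j|\gtrsim m^{-1}|l-j-\frac12|\,(\lambda_l\wedge t_j)$ by (Spec)(i),
and \eqref{eq_ratio} applies.
If $l>m$, then $n\lambda_l\le b$ and $nt_j\ge2b$, so $a_l\le n\lambda_l/b\le1$.
This proves \eqref{eq_weights}, and consequently
\[
  r:=\sum_la_l\lesssim m\log m+N_n=o(\sqrt n).
\]
Let $R:=|\Sigma-t_j|^{-1/2}$ and
$\zeta_i:=R\,k(X_i,\cdot)=\sum_l\sqrt{a_l}\,\phi_l(X_i)e_l$.
We apply Lemma~\ref{lem_FN} to
$W_i:=\zeta_i\otimes\zeta_i-\E(\zeta_i\otimes\zeta_i)$ in the space of compact
self-adjoint operators on $\HH$ with the operator norm.
Since $\overline W=R(\widehat\Sigma-\Sigma)R$, the inequalities
\eqref{eq_sandwich} for the index $j$ say that $\|\overline W\|_{\op}\le1/2$.
Minkowski's inequality in $L^{p/2}$ and (KLMom) give
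$\E\|\zeta_1\|_\HH^p\lesssim r^{p/2}$.
Therefore
\begin{align}\label{eq_moments}
  \E\|W_1\|_{\op}^{p/2}\lesssim r^{p/2}=o(n^{p/4}),\qquad
  \big(\E\|\overline W\|_{\op}\big)^2\le\E\|\overline W\|_{\HS}^2
  \le\frac{\E\|\zeta_1\|_\HH^4}{n}\lesssim\frac{r^2}{n}\to0 .
\end{align}

\textbf{Step 3: The variance $\nu$.}
By the duality between compact and trace class operators, a functional of norm at
most one has the form $W\mapsto\sum_i\alpha_i\langle z_i,Wz_i\rangle_\HH$ with
unit vectors $z_i$ and $\sum_i|\alpha_i|\le1$.
Hence $\nu\le\sup_{\|z\|_\HH=1}\E\langle\zeta_1,z\rangle_\HH^4=\sup_g\|g\|_4^4$,
where $g=\sum_l\sqrt{a_l}\,c_l\phi_l$ with $\sum_lc_l^2=1$.

Define $\theta\in(0,1)$ by $1/4=\theta/2+(1-\theta)/p$, and put
$w:=(\log n)^{1/\theta}$.
Split $g=g_1+g_2$, where $g_1$ collects the indices in
$\mathcal I:=\{l\le m:|l-j|\le w\}$.
The triangle and Cauchy-Schwarz inequalities, the orthonormality of the $\phi_l$
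and \eqref{eq_weights} give
\[
  \|g_1\|_4^2\lesssim\sum_{l\in\mathcal I}a_l\lesssim m\log\log n,\qquad
  \|g_2\|_p^2\lesssim r\le\sqrt n,\qquad
  \|g_2\|_2^2\le\sup_{l\notin\mathcal I}a_l\lesssim\frac{\sqrt n}{w}.
\]
By H\"older's inequality,
$\|g_2\|_4^2\le\|g_2\|_2^{2\theta}\|g_2\|_p^{2(1-\theta)}\lesssim\sqrt n/\log n$.
Since $m\le\sqrt n/\log n$, we get
$\nu\lesssim n(\log\log n/\log n)^2=o(n/\log n)$.

Now use Lemma~\ref{lem_FN} with $s=p/2$ and $x=1/4$, together with
\eqref{eq_moments} and a union bound over $j$.
The probability that \eqref{eq_sandwich} fails is at most
$(m+1)\big(n^{-1}+o(n^{1-p/4})\big)$, which tends to zero by \eqref{eq_range}.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition~\ref{prp_krylov}}
              (Krylov bounds)]
\textbf{Step 1: The matrix $K^{1/2}Q$.}
For $i\le J$, consider
\[
  \pi_i(x):=\Big(\frac{x}{\mu_i}\Big)^m
  \prod_{j\le J,\,j\ne i}\frac{\mu_j-x}{\mu_j-\mu_i}.
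\]
This polynomial has degree less than $2m\le\tilde m$.
It equals one at $\mu_i$ and vanishes at the other $\mu_j$, $j\le J$.
Adding up the gaps in \eqref{eq_separation} gives
$|\mu_j-\mu_i|\ge(c/m)|j-i|(\mu_i\wedge\mu_j)$.
By \eqref{eq_ratio}, for $x\in[0,L]$ the $j$-th factor of the product is
therefore at most $\mu_j/|\mu_j-\mu_i|\le(1+1/c)\,m/|j-i|$ in absolute value.
Each value of $|j-i|\in\{1,\dots,m\}$ occurs at most twice, and $m^m/m!\le e^m$.
Hence
\[
  \max_{[0,L]}|\pi_i|\le\Big(\frac{e^2(1+1/c)^2L}{\mu_i}\Big)^m .
\]
As $m\gtrsim\log n$, there is a constant $L'\ge L$ such that the right-hand side
is at most $n^{-3}$ whenever $\mu_i>L'$.

Fix such an $i$.
The projection $Q$ annihilates the vector
\[
  K_\sigma^{1/2}\pi_i(K)v
  =\sqrt{\mu_i+\sigma^2}\,\langle v,u_i\rangle u_i
  +\sum_{j>J}\sqrt{\mu_j+\sigma^2}\,\pi_i(\mu_j)\langle v,u_j\rangle u_j .
\]
The last sum has norm at most $\sqrt{L+\sigma^2}\,n^{-3}|v|$.
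By \eqref{eq_start}, it follows that $\mu_i|Qu_i|^2\le(L+\sigma^2)n^{-2}$.
In the expansion $QKQ=\sum_i\mu_i(Qu_i)(Qu_i)^\top$, the terms with $\mu_i>L'$
thus have total trace at most one.
The sum of the other terms has operator norm at most $L'$ and trace at most
$L'\widehat N_n$.
This proves \eqref{eq_D} for $D=K^{1/2}Q$.

\textbf{Step 2: The matrix $q(K)$.}
We have $q(\mu_j)=0$ for $j\le J$, and
$|q(\mu_j)|\le\mu_j/\sigma^2\lesssim1\wedge\mu_j$ for $j>J$.
This proves \eqref{eq_D} for $D=q(K)$.
Since $q(-\sigma^2)=1$, we can write $1-q(x)=(x+\sigma^2)\pi(x)$ with a
polynomial $\pi$ of degree $J<\tilde m$.
If $v=Y$, then $y-q(K)y=K_\sigma^{1/2}\pi(K)Y$ lies in $\ker Q$.
\end{proof}

\section{Proof for the examples}\label{app_examples}

\begin{proof}[\normalfont\textbf{Proof of Corollary~\ref{cor_examples}}
              (Polynomial and exponential decay)]
Put $m_*:=n^{d/(2\beta+d)}$ and $m:=\lceil m_*\rceil$.
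The conditions on $\beta$ and $p$ give \eqref{eq_range}.
We have $n\lambda_j=\psi(j/m_*)$, with $\psi(x)=x^{-1-2\alpha/d}$ in case
\eqref{eq_poly} and $\psi(x)=n^{1-x^{1/d}}$ in case \eqref{eq_exp}.
Both functions are decreasing and satisfy
\[
  -(\log\psi)'\gtrsim1\text{ on }(0,3],\qquad\psi(1)=1,\qquad
  \int_1^\infty\psi(x)\,dx\lesssim1 .
\]
These properties give, in turn, (Spec)(i), (Spec)(ii) and
$N_n\lesssim m_*=o(\sqrt n)$.

Take $h:=\sum_{j\le m_*}\langle f_0,\phi_j\rangle\phi_j$.
Then
\[
  n\|f_0-h\|_2^2\lesssim nm_*^{-2\beta/d}=m_*,\qquad
  \|h\|_\HH^2\lesssim\max_{1\le x\le m_*}\frac{n\,x^{-2\beta/d}}{\psi(x/m_*)} .
\]
The function under the maximum equals $m_*$ at $x=m_*$.
In case \eqref{eq_poly} it is nondecreasing.
In case \eqref{eq_exp} its logarithm is convex in $x^{1/d}$, and its value at
$x=1$ is $e^\tau\lesssim1$.
So $\rho_n\lesssim m_*$ in both cases, and the claim follows from
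Theorem~\ref{thm_risk}, Markov's inequality and \eqref{eq_hellinger}.
\end{proof}

\end{document}
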